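# Deconvolution GMM and Uniform Oracle Inference with Redundant Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear IV model with i.i.d. data, bounded eighth moments, one endogenous variable, and one strong instrument known to be valid. At most a known fraction $\alpha$ of the other instruments are invalid. Their number and correlation are unrestricted, and violations may be arbitrarily small. Using deconvolution in place of selection, we construct a confidence interval with uniform asymptotic coverage. It is uniformly equivalent to the oracle interval when the valid instruments are redundant. This means that, after any fraction $\kappa>\alpha$ of the instruments is deleted, weights of $L_1$ norm at most $L$ still reproduce the oracle's influence function up to $\delta\to0$. The bounds $\kappa,L,\delta$ are known and $L=o(\sqrt{\log\min\{n,1/\delta\}})$. This growth condition is sharp when $\log(1/\delta)=O(\log n)$.

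For designs with normal errors, under an $L_1$ condition and a moment condition on the first stage, we obtain an exact threshold. Let $\kappa^*$ be the largest fraction of arbitrarily chosen instruments that can be deleted without loss of efficiency. Uniformly valid oracle inference is possible if $\alpha<\kappa^*/2$ and impossible if $\kappa^*/2<\alpha<1/2$.

**Key Words:** High dimensional instruments, Weakly valid instruments, Oracle property, Uniform inference, Deconvolution.

**JEL Classification:** C1, C26, C55

## 1 Introduction

Cheng and Liao (2015) show that a researcher who trusts a few instruments can sort a large "doubt" set of others, and then estimate as precisely as an oracle who knows which are valid. Lee and Xu (2018, LX henceforth) pursue this goal with Double Boosting in a harder setting. Their instruments are highly collinear and may outnumber the observations. Some are weakly valid: their covariance with the structural error is nonzero but shrinks with $n$.

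Weak validity is the main obstacle. In a nondegenerate design, a violation of order $n^{-1/2}$ is contiguous to no violation. Hence no rule can reliably keep an instrument when it is valid and drop it when it has such a violation. Oracle results based on consistent selection require violations large enough to be detected, as in Cheng and Liao (2015), Guo, Kang, Cai, and Small (2018), and Chang, Shi, and Zhang (2023). They are therefore subject to the critique of Leeb and Pötscher (2005). The selection-free interval of Burman, Datta, and Ogburn (2026) also relies on separation.

Uniformly valid intervals are given by Kang, Lee, Cai, and Small (2022), Guo (2023), and Mei, Fan, and Guo (2026), but they are in general longer than the oracle interval. Some restriction on the doubt set is needed for any gain. Armstrong and Kolesár (2021) show that moments with unrestricted misspecification are essentially useless for uniform inference.

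Factor models offer one such restriction. Bai and Ng (2010) allow invalid instruments whose total invalidity is limited. In a related testing problem, Wang, Zhao, Hastie, and Owen (2017) attain oracle efficiency when the average absolute violation is $o(n^{-1/2})$. This rules out a positive fraction of violations of order $n^{-1/2}$.

In this paper, we show that oracle efficiency and uniform validity can coexist when a positive fraction of the instruments is invalid to an arbitrary degree. What matters is redundancy, that is, whether the oracle could lose a further fraction of its instruments without losing precision. We work with one endogenous variable, one strong and valid instrument, and bounded eighth moments, and we obtain three main results.

First, we propose "Deconvolution GMM (D-GMM)". Given a bound on the invalid fraction, its interval is uniformly valid. It matches the oracle interval uniformly over a known redundancy class in which the $L_1$ norm of the weights grows slowly enough. No separation, eigenvalue condition, factor structure, or limit on the number of instruments is imposed. Second, its distance from the oracle has the minimax order, provided the approximation error in the class decays at most polynomially. Third, in normal-error designs satisfying two first-stage conditions, the tolerable fraction of invalid instruments is exactly half the fraction that can be deleted for free.

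The closest technical work concerns normal means. Jin and Cai (2007) and Jin (2008) use Fourier methods to estimate a null distribution and the proportion of zero means, and our criterion is built from Jin's statistic. Kotekal and Gao (2024) prove that the common mean of $q$ independent normal variables, a fixed minority of which are shifted, can be estimated at the optimal rate $(\log q)^{-1/2}$. This is essentially the equicorrelated case of our Theorem 1. Removing principal components to weaken dependence is an idea of Fan, Han, and Gu (2012). Our technical contribution is to obtain the logarithmic rate for redundant linear combinations under an arbitrary covariance matrix with bounded diagonal, free of the dimension. The factor of two is familiar from errors and erasures in coding theory, and it appears in the identification condition of Wang et al. (2017).

Section 2 sets out the model and defines redundancy. Section 3 solves the underlying Gaussian problem. Section 4 introduces D-GMM and proves its optimality. Section 5 gives the threshold and examples, and Section 6 summarizes. Proofs are in Section 7 (Appendix).

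## 2 Model

We observe $n$ independent copies of $(y,x,z_0,z_1,\dots,z_\ell)$ from a distribution $P$, where

$$y=\beta x+u,\qquad E(z_0u)=0. \tag{1}$$

Here $x$ is a scalar, $z_0$ is the sure instrument, and $\mathcal D=\{1,\dots,\ell\}$ indexes the doubt set. The $z_j$ may be sieve functions of observable instruments. Both $P$ and $\ell$ may depend on $n$. Let

$$\pi_j=E(z_jx),\qquad b_j=E(z_ju),\qquad \mathcal V=\{j\in\mathcal D:b_j=0\}.$$

We write $\|\cdot\|_r$ for the $L_r(P)$ norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2(P)$ norm and inner product, and $|\gamma|_1=\sum_j|\gamma_j|$.

**Assumption 1:** *For a fixed $B$, the norms $\|x\|_8,\|u\|_8,\|z_0\|_8,\dots,\|z_\ell\|_8$ are at most $B$, and $|\pi_0|\ge1/B$.*

**Assumption 2:** $|\mathcal V|\ge(1-\alpha)\ell$.

Let $\mathcal P(\alpha)$ be the class of distributions satisfying both assumptions. It allows heteroskedasticity and puts no lower bound on a nonzero $|b_j|$.

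The influence functions of the sure IV estimator and of the residual moments are

$$\psi_0=z_0u/\pi_0,\qquad \psi_j=z_ju-b_j-\pi_j\psi_0 .$$

If $\tilde z=a_0z_0+\sum_{j\in\mathcal V}a_jz_j$, the IV estimator based on $\tilde z$ has influence function

$$\frac{\tilde zu}{E(\tilde zx)}=\psi_0-\sum_{j\in\mathcal V}\gamma_j\psi_j,\qquad \gamma_j=-\frac{a_j}{E(\tilde zx)}. \tag{2}$$

For $A\subset\mathcal V$, let $g_A$ be the projection of $\psi_0$ on the span of $\{\psi_j:j\in A\}$. By (2), $\sigma^2(A)=\|\psi_0-g_A\|^2$ is the efficient GMM variance from $z_0$ and $A$. Its counterpart with restricted weights, defined for any $A$, is

$$\sigma_L^2(A)=\min_{g\in K_L(A)}\|\psi_0-g\|^2,\qquad K_L(A)=\Big\{\sum_{j\in A}\gamma_j\psi_j:|\gamma|_1\le L\Big\}.$$

**Definition 1 (Oracle):** Let $c_p$ be the $1-p/2$ standard normal quantile. The oracle estimator and interval are

$$\hat\beta_{\rm or}=\beta+\frac1n\sum_{i=1}^n(\psi_0-g_{\mathcal V})_i,\qquad CI_{\rm or}=\hat\beta_{\rm or}\pm c_p\,\sigma(\mathcal V)/\sqrt n .$$

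This is efficient GMM on all valid instruments, linearized so that it has no many-instrument bias.

**Definition 2 (Redundancy):** $P$ is $(\kappa,L,\delta)$-redundant if

$$\sigma_L^2(\mathcal V\setminus R)\le\sigma^2(\mathcal V)+\delta^2\quad\text{for every }R\subset\mathcal D\text{ with }|R|\le\kappa\ell. \tag{3}$$

The class of such $P\in\mathcal P(\alpha)$ is denoted by $\mathcal P(\alpha,\kappa,L,\delta)$.

By Pythagoras' theorem, (3) says that $g_{\mathcal V}$ is within $\delta$ of every $K_L(\mathcal V\setminus R)$. In view of (2), the bound $L$ is the $L_1$ condition of boosting theory (Assumption 2 of LX), now imposed on each large subset of instruments.

## 3 Deconvolution of Correlated Moments

The scaled sample moments behave like $T=\xi+\mu$, where $\xi\sim N(0,\Sigma)$ in $\mathbb R^q$ and $\mu_j=0$ for the valid instruments. The oracle corrects the sure estimator by a linear combination $\gamma'\xi$. We therefore need to recover only this one number, and we do so without classifying any instrument.

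### 3.1 Deconvolution Algorithm

We split $\xi$ into leading principal components and a remainder. For each candidate value $h$ of the leading part, we estimate the fraction of coordinates of $T-h$ whose conditional mean is near zero. We retain the candidates for which this fraction is large. Write $\|a\|_q^2=a'a/q$.

**Algorithm 1 (Deconvolution).** The inputs are $T$, $\Sigma$, $\gamma$, fractions $0<\alpha<\kappa<1$, an integer $N\ge1$, and $\eta\in(0,1]$. Set $\Omega=\eta\sqrt N$ and $\epsilon=(\kappa-\alpha)/3$.

1. Let $\lambda_k$ be the positive eigenvalues of $\Sigma/q$, with orthogonal eigenvectors $\varphi_k$ such that $\|\varphi_k\|_q=1$. For integers $s\ge0$, define
$$w_s=\sum_{\lambda_k>4^{-s}}\lambda_k^{1/2},\qquad \tau_j(s)=\sum_{\lambda_k\le4^{-s}}\lambda_k\varphi_{kj}^2,$$
$$\mathcal G_s=\{j:\Omega^2[\tau_j(s)-\tau_j(s+r)]\le r\text{ for all integers }r\ge1\}.$$

2. Choose $s\in\{N+1,\dots,2N\}$ to minimize $\Omega^22^{-s}w_s+|\mathcal G_s^c|/q$.

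3. Let $\nu$ have the triangular density $\Omega^{-1}(1-|\omega|/\Omega)_+$. Define
$$\mathcal E=\Big\{\sum_{\lambda_k>4^{-s}}c_k\varphi_k:\sum_k c_k^2\lambda_k^{-1/2}\le w_s/\eta\Big\},$$
$$Q(h)=\frac1q\sum_{j\in\mathcal G_s}\int\cos\{\omega(T_j-h_j)\}\exp\{\omega^2\tau_j(s)/2\}\,\nu(d\omega),$$
and $\mathcal C=\{h\in\mathcal E:Q(h)\ge1-\alpha-\epsilon\}$.

4. Let $\varrho^2=\sum_{\lambda_k\le4^{-s}}\lambda_k(\gamma'\varphi_k)^2$. Return
$$J=\Big[\min_{h\in\mathcal C}\gamma'h-\varrho/\sqrt\eta,\ \max_{h\in\mathcal C}\gamma'h+\varrho/\sqrt\eta\Big],$$
or $J=\{0\}$ if $\mathcal C$ is empty.

**Remark 1:** Step 2 takes the place of an eigenvalue gap. Its first term keeps the set of candidates small relative to the dependence in the remainder. Its second term prevents deconvolution from amplifying the components just below the cut. Lemma 1 shows that every covariance matrix with bounded diagonal has a cut with both properties.

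### 3.2 Accuracy of the Deconvolution

**Theorem 1:** *Let $T=\xi+\mu+\rho$, where $\xi\sim N(0,\Sigma)$ and $\max_j\Sigma_{jj}\le M$. Suppose $\gamma$ and $\mu$ are nonrandom, $\mu$ vanishes on a set $V$ with $|V|\ge(1-\alpha)q$, and $\rho$ is any random vector with $\max_j|\rho_j|\le4^{-N}$. There is a constant $C=C(M,\alpha,\kappa)$ such that the following hold with probability at least $1-C\eta$.*

*(a) $\gamma'\xi\in J$.*

*(b) The length of $J$ is at most $CL/(\eta\sqrt N)$, provided that $L\ge1$ and that for each $R$ with $|R|\le\kappa q$ there is $\gamma^R$, supported on $V\setminus R$, with*

$$|\gamma^R|_1\le L,\qquad \operatorname{sd}\{(\gamma-\gamma^R)'\xi\}\le9\cdot8^{-N}. \tag{4}$$

**Proof:** Appendix A.

## 4 Deconvolution GMM (D-GMM)

### 4.1 D-GMM Algorithm

Redundant information survives random sampling of the instruments. We use this fact to remove every restriction on $\ell$.

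**Algorithm 2 (D-GMM).** The inputs are $0<\alpha<\kappa<1$, $L$, $\delta$, and $\eta$. Set

$$N=\lfloor\log_8\min\{1/\delta,\,n^{1/80}\}\rfloor,\quad q=\lceil n^{1/20}\rceil,\quad \alpha'=\tfrac{2\alpha+\kappa}3,\quad \kappa'=\tfrac{\alpha+2\kappa}3 .$$

1. Draw $q$ instruments from $\mathcal D$ uniformly with replacement, and relabel them $1,\dots,q$.

2. On the first $n_1=\lceil\sqrt n\rceil$ observations, form $\psi_0,\dots,\psi_q$ with $\beta$ replaced by the sure IV estimate and with $\pi_j,b_j$ replaced by sample analogues. Let $\hat\Sigma$ be their sample second moment matrix.

3. Compute
$$\hat\sigma^2=\max_{|A|\ge(1-\alpha')q}\ \ \min_{\operatorname{supp}\gamma\subset A,\ |\gamma|_1\le L}\ (1,-\gamma')\,\hat\Sigma\,(1,-\gamma')' .$$
Let $\hat A$ be a maximizer and $\hat\gamma$ a corresponding minimizer.

4. On the other $n_2=n-n_1$ observations, compute the sure IV estimate $\tilde\beta$ and $T_j=n_2^{-1/2}\sum_iz_{ji}(y_i-\tilde\beta x_i)$.

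5. Run Algorithm 1 with $T$, the lower $q\times q$ block of $\hat\Sigma$, $\hat\gamma$, $\alpha'$, $\kappa'$, $N$, and $\eta$. If the output $J$ has midpoint $m_J$ and length $|J|$, report
$$\hat\beta=\tilde\beta-\frac{m_J}{\sqrt{n_2}},\qquad CI=\hat\beta\pm\frac{c_p\hat\sigma+|J|/2+1/\Omega}{\sqrt{n_2}} .$$

**Remark 2:** The algorithm is designed to establish what is statistically attainable. Its exponents are chosen to keep the proofs short, and we make no claim of computational efficiency.

### 4.2 Uniform Oracle Property

**Theorem 2:** *Fix $0<\alpha<\kappa<1$. Let $0<\delta\to0$, $1\le L\le\log n$, and $\eta\in(0,1]$ be sequences. There is a constant $C=C(B,\alpha,\kappa)$ such that the following hold, with $o(1)$ terms uniform in $\ell$ and $P$.*

*(a) For $P\in\mathcal P(\alpha)$, $\ P(\beta\in CI)\ge1-p-C\eta-o(1)$.*

*(b) For $P\in\mathcal P(\alpha,\kappa,L,\delta)$, with probability at least $1-C\eta-o(1)$, the estimator $\hat\beta$ and the endpoints of $CI$ differ from their oracle counterparts by at most $CL/(\eta\sqrt{nN})$.*

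*In particular, suppose $L=o(\sqrt{\log\min\{n,1/\delta\}})$ and take $\eta=(L/\sqrt N)^{1/2}$. Then $CI$ has asymptotic coverage at least $1-p$ uniformly over $\mathcal P(\alpha)$. Moreover, $\hat\beta$ and $CI$ equal $\hat\beta_{\rm or}$ and $CI_{\rm or}$ up to $o_p(n^{-1/2})$, uniformly over $\mathcal P(\alpha,\kappa,L,\delta)$.*

**Proof:** Appendix B.

**Remark 3:** Part (a) does not use redundancy. A mistaken belief in (3) can lengthen the interval, but it does not reduce asymptotic coverage.

The logarithmic rate in part (b) is unavoidable.

**Theorem 3:** *Let $0<\alpha<\kappa$, $\alpha+\kappa<1$, and $B\ge4$. Let $L\ge1$, $\delta\to0$, $\log(1/\delta)=O(\log n)$, and $\ell=\lceil\delta^{-3}\rceil$. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P(\alpha,\kappa,L,\delta)}P\left(\sqrt n\,|\check\beta-\hat\beta_{\rm or}|>c\min\Big\{1,\frac L{\sqrt{\log(1/\delta)}}\Big\}\right)\ge\frac13,$$

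*where the infimum is over all estimators.*

**Proof:** Appendix C.

In this range $N$ is of order $\log(1/\delta)$. Hence some estimator is uniformly equivalent to the oracle on this class if and only if $L=o(\sqrt{\log(1/\delta)})$.

## 5 The Tolerable Fraction of Invalid Instruments

We now show that redundancy is also necessary, design by design. As in the Monte Carlo study of LX, we start from valid instruments and add multiples of the structural error to some of them.

**Definition 3 (Design):** A design is a sequence of distributions with $\ell\to\infty$ that satisfies Assumption 1 with $B/2$ in place of $B$, and in which $x=f+v$. The pair $(u,v)$ is centered normal with a fixed nonsingular covariance matrix and is independent of $(f,z_0,\dots,z_\ell)$. An $\alpha$-contamination replaces each $z_j$, $j\in\mathcal D$, by $z_j+c_ju$, where $|c_j|\le1$ and at most $\alpha\ell$ of the $c_j$ are nonzero. The tolerance of the design is

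$$\kappa^*=\sup\Big\{\kappa\in[0,1):\max_{|R|\le\kappa\ell}\sigma^2(\mathcal D\setminus R)-\sigma^2(\mathcal D)\to0\Big\}.$$

Let $f_A$ be the projection of $f$ on the span of $z_0$ and $\{z_j:j\in A\}$. With $\sigma_u^2=Eu^2$, we have $\sigma^2(A)=\sigma_u^2/Ef_A^2$. We say that an interval *matches the oracle* if its endpoints are within $o_p(n^{-1/2})$ of those of $CI_{\rm or}$ along every sequence of $\alpha$-contaminations.

**Theorem 4:** *Fix a design and $0<\alpha<1/2$.*

*(a) Let $\alpha<\kappa^*/2$. Suppose that for each $\kappa<\kappa^*$ there is a fixed $L$ with*

$$\max_{|R|\le\kappa\ell}\{\sigma_L^2(\mathcal D\setminus R)-\sigma^2(\mathcal D\setminus R)\}\to0. \tag{5}$$

*Then D-GMM, with inputs depending only on $\alpha$ and the design, matches the oracle and has asymptotic coverage at least $1-p$ uniformly over $\mathcal P(\alpha)$.*

*(b) Let $\alpha>\kappa^*/2$, and suppose $\max_A\|f_A\|_8=O(1)$. Then every interval $I_n$ that matches the oracle satisfies*

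$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(\alpha)}P(\beta\in I_n)=0 .$$

**Proof:** Appendix D.

**Remark 4:** Consider a Gaussian design in which a fixed number of doubtful instruments give a nonvanishing efficiency gain and the others are independent noise. Then $\kappa^*=0$, and part (b) applies for every $\alpha\in(0,1/2)$. Such sparse designs are the usual setting for instrument selection. In contrast, many instruments with individually small coefficients, which LX classify as weakly relevant, can support uniform oracle inference.

The next result gives a class of such designs. The number of factors is unrestricted and no eigenvalue gap is needed.

**Proposition 1:** *In a design, let $z_j=a_j'F+e_j$ for $j\in\mathcal D$, where $F$ is a random vector of any dimension and the largest eigenvalue of $E(ee')$ is $o(\ell)$. Let the loadings $a_j$ be drawn independently from a log-concave distribution on whose support $\|a'F\|\le B$. Suppose $f=c_0z_0+E_a[\vartheta(a)a]'F$ for a constant $c_0$ and a function $\vartheta$ with $E_a\vartheta(a)^2\le B^2$. Then for each $\kappa<1$ there is a fixed $L$ such that*

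$$\max_{|R|\le\kappa\ell}\sigma_L^2(\mathcal D\setminus R)-\sigma^2(\mathcal D)\to0$$

*in probability over the draw of the loadings.*

**Proof:** Appendix E.

Thus, with probability approaching one over the loadings, Theorem 2 covers all $\alpha$-contaminations of these designs, for any fixed $\alpha<1/2$.

## 6 Conclusions

Weakly valid instruments defeat consistent selection, but they need not defeat oracle inference. Under redundancy with slowly growing weights, D-GMM is uniformly equivalent to the oracle for any number of instruments and any correlation among them. Under the conditions of Theorem 4, an invalid instrument of unknown identity costs as much as two deleted ones. The boundary case $\alpha=\kappa^*/2$, a data-driven choice of the inputs, and fast computation remain open.

## 7 Appendix

### A. Proof of Theorem 1

We may assume $M\eta^2\le1$, since otherwise the claim is empty for $C\ge\sqrt M$. Write $\xi=\sum_k\lambda_k^{1/2}G_k\varphi_k$ with independent standard normal $G_k$, and note that $\sum_k\lambda_k\le M$. Split $\xi=h^*+e$, where $h^*$ collects the terms with $\lambda_k>4^{-s}$. Then $\operatorname{Var}(e_j)=\tau_j(s)$. Define

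$$\chi(t)=\int\cos(\omega t)\,\nu(d\omega)=\frac{\sin^2(\Omega t/2)}{(\Omega t/2)^2},\qquad \bar Q(d)=\frac1q\sum_{j=1}^q\chi(\mu_j+d_j).$$

Then $\chi(0)=1$ and $0\le\chi(t)\le\min\{1,4/(\Omega t)^2\}$.

**Lemma 1:** *The chosen $s$ satisfies $\Omega^22^{-s}w_s+|\mathcal G_s^c|/q\le3M\eta^2$.*

**Proof:** Summing a geometric series for each $k$ gives $\sum_s2^{-s}w_s\le2\sum_k\lambda_k\le2M$.

Fix $j$, and call $s$ bad if $j\notin\mathcal G_s$. Take the smallest bad $s$ and an $r$ with $r<\Omega^2[\tau_j(s)-\tau_j(s+r)]$. Remove the interval $[s,s+r)$ and repeat. The removed intervals are disjoint and cover all bad values. Since $\tau_j$ is nonincreasing with values in $[0,M]$, their total length is at most $\Omega^2M$.

Hence $\sum_s|\mathcal G_s^c|/q\le\Omega^2M$. The average of the criterion over the $N$ candidates is therefore at most $3M\Omega^2/N=3M\eta^2$. □

**Lemma 2:** $E\sup_{d\in2\mathcal E}|Q(h^*-d)-\bar Q(d)|\le C\eta$.

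**Proof:** Removing $\rho$ changes $Q$ by at most $\Omega\exp(\Omega^2M/2)4^{-N}\le\eta$. Dropping the terms $j\notin\mathcal G_s$ changes $\bar Q$ by at most $3M\eta^2$. We make both changes and fix $|\omega|\le\Omega$.

Let $e^{(r)}$ be the part of $e$ with $4^{-s-r}<\lambda_k\le4^{1-s-r}$. These parts are independent, and only finitely many are nonzero. For $r\ge0$, put

$$W_{jr}=\exp\Big\{\mathrm i\omega\sum_{t=1}^re_j^{(t)}+\frac{\omega^2}2[\tau_j(s)-\tau_j(s+r)]\Big\},$$

$$F_r(d)=\operatorname{Re}\frac1q\sum_{j\in\mathcal G_s}\exp\{\mathrm i\omega(\mu_j+d_j)\}W_{jr}.$$

The difference to be bounded is $\int\{F_\infty(d)-F_0(d)\}\nu(d\omega)$. Integrating $F_r$ over $e^{(r)}$ gives $F_{r-1}$. By the definition of $\mathcal G_s$, we have $|W_{jr}|\le\exp(r/2)$ for $j\in\mathcal G_s$.

We use the Maurey–Pisier inequality (Pisier 1986, Theorem 2.2). For a Lipschitz smooth map $F$ into a finite dimensional normed space, a centered Gaussian vector $X$, and an independent copy $\tilde X$, it states that

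$$E\|F(X)-EF(X)\|\le\tfrac\pi2E\|F'(X)\tilde X\|.$$

Apply it to $X=e^{(r)}$, conditionally on the earlier parts, with the supremum norm over finite subsets of $2\mathcal E$. By continuity in $d$,

$$E\sup_d|F_r(d)-F_{r-1}(d)|\le\frac\pi2E\sup_d|Y_d|,\qquad Y_d=a(d)'\tilde e/q .$$

Here $\tilde e$ is an independent copy of $e^{(r)}$ and

$$a_j(d)=-\omega\,1\{j\in\mathcal G_s\}\operatorname{Im}\big[\exp\{\mathrm i\omega(\mu_j+d_j)\}W_{jr}\big].$$

For any fixed $a$, $\operatorname{sd}(a'\tilde e/q)\le2^{1-s-r}\|a\|_q$. Let $\theta_r=2^{1-s-r}\exp(r/2)$. Given $e$, the process $Y$ is centered Gaussian with

$$\operatorname{sd}(Y_0)\le\theta_r\Omega,\qquad \operatorname{sd}(Y_d-Y_{d'})\le\theta_r\Omega^2\|d-d'\|_q .$$

Write $d=\sum_kc_k\varphi_k$, and let $\zeta_k$ be independent standard normal variables. The Sudakov–Fernique comparison inequality gives

$$E\sup_dY_d\le\theta_r\Omega^2E\sup_{d\in2\mathcal E}\sum_kc_k\zeta_k=2\theta_r\Omega^2\sqrt{\frac{w_s}\eta}\,E\Big(\sum_{\lambda_k>4^{-s}}\lambda_k^{1/2}\zeta_k^2\Big)^{1/2}\le\frac{2\theta_r\Omega^2w_s}{\sqrt\eta}.$$

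Also $E\sup_d|Y_d|\le E|Y_0|+2E\sup_dY_d$. Since $\exp(1/2)<2$, we have $\sum_r\theta_r\le C2^{-s}$. Therefore, by Lemma 1,

$$E\sup_d|F_\infty(d)-F_0(d)|\le C\big(\Omega2^{-s}+\Omega^22^{-s}w_s/\sqrt\eta\big)\le C\eta .$$

Integrating over $\omega$ completes the proof. □

**Proof of Theorem 1:** The coefficients $c_k=\lambda_k^{1/2}G_k$ of $h^*$ satisfy $E\sum_kc_k^2\lambda_k^{-1/2}=w_s$, and $\operatorname{sd}(\gamma'e)=\varrho$. By Markov's inequality and Lemma 2, with probability at least $1-C\eta$,

$$h^*\in\mathcal E,\qquad|\gamma'e|\le\varrho/\sqrt\eta,\qquad\sup_{h\in\mathcal E}|Q(h)-\bar Q(h^*-h)|\le\epsilon .$$

We work on this event. Since $\bar Q(0)\ge1-\alpha$, we have $h^*\in\mathcal C$. This proves (a).

For (b), take $h\in\mathcal C$ and write $d=h^*-h=\sum_kc_k\varphi_k\in2\mathcal E$. Then

$$\frac1q\sum_{j\in V}\{1-\chi(d_j)\}\le1-\bar Q(d)\le\alpha+2\epsilon .$$

Let $R=\{j\in V:|d_j|>2/(\Omega\sqrt\epsilon)\}$. On $R$ we have $\chi(d_j)\le\epsilon$, so $|R|/q\le\alpha+3\epsilon=\kappa$. The vector $\gamma^R$ of (4) thus satisfies $|d'\gamma^R|\le2L/(\Omega\sqrt\epsilon)$.

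Since $w_s\le2^sM$, we have $\sum_kc_k^2/\lambda_k\le2^s\cdot4w_s/\eta\le4M4^s/\eta$. By the Cauchy–Schwarz inequality and $s\le2N$,

$$|d'(\gamma-\gamma^R)|\le\Big(\sum_kc_k^2/\lambda_k\Big)^{1/2}\operatorname{sd}\{(\gamma-\gamma^R)'\xi\}\le18\sqrt{M/\eta}\;2^{-N}\le C/\Omega .$$

Hence $|\gamma'h-\gamma'h^*|\le CL/\Omega$ for all $h\in\mathcal C$.

It remains to bound $\varrho$. If $\varrho>0$, let $\zeta=\gamma'e/\varrho$ and $t_j=\operatorname{Cov}(\xi_j,\zeta)$. Then $\|t\|_q\le2^{-s}$, so the set $R=\{j:|t_j|>2^{-s}/\sqrt\kappa\}$ has at most $\kappa q$ elements. By (4),

$$\varrho=\operatorname{Cov}(\gamma'\xi,\zeta)\le9\cdot8^{-N}+L2^{-s}/\sqrt\kappa .$$

Thus $\varrho/\sqrt\eta\le CL/\Omega$. □

### B. Proof of Theorem 2

In a Hilbert space, the distance to a compact convex set can be computed from its support function. In particular,

$$\min_{|\gamma|_1\le L}\Big\|g-\sum_{j\in A}\gamma_jX_j\Big\|=\sup_{\|d\|\le1}\Big\{\langle g,d\rangle-L\max_{j\in A}|\langle X_j,d\rangle|\Big\}, \tag{6}$$

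where an empty maximum is zero.

**Lemma 3:** *Let $X,X_1,\dots,X_q$ be i.i.d. in a finite dimensional Hilbert space, with $\|X\|\le M_0$. Let $\delta\ge0$, $t>0$, and $\kappa'<\kappa$. Suppose $\Pr(L|\langle X,d\rangle|\ge\langle g,d\rangle-\delta)\ge\kappa$ whenever $\|d\|\le1$. Then, with probability at least*

$$1-\frac{2(LM_0+\|g\|)}{(\kappa-\kappa')\,t\sqrt q},$$

*the distance (6) is at most $\delta+t$ for every $A$ with $|A|\ge(1-\kappa')q$.*

**Proof:** Let $\theta(a)=\min\{1,(1+a/t)_+\}$ and $\theta_d(X)=\theta(L|\langle X,d\rangle|-\langle g,d\rangle+\delta)$. Then $E\theta_d(X)\ge\kappa$. Symmetrization and two uses of the Rademacher contraction principle (Ledoux and Talagrand 1991, Chapter 4) give

$$E\sup_{\|d\|\le1}\Big\{E\theta_d(X)-\frac1q\sum_j\theta_d(X_j)\Big\}\le\frac{2(LM_0+\|g\|)}{t\sqrt q}.$$

The supremum is nonnegative, as $d=0$ shows. By Markov's inequality, it is below $\kappa-\kappa'$ with the stated probability. In that case, for every $d$, more than $\kappa'q$ indices satisfy $L|\langle X_j,d\rangle|>\langle g,d\rangle-\delta-t$. One of them lies in $A$, and (6) applies. □

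From here on, all stochastic orders are uniform in $\ell$ and $P$. Let $\mathcal F$ be generated by the sampled indices and the first $n_1$ observations. Let $\Sigma$ be the population covariance matrix of $(\psi_0,\dots,\psi_q)$ for the sampled instruments. Put $S_j=n_2^{-1/2}\sum_{i>n_1}\psi_{ji}$.

**Lemma 4:** *Under Assumption 1, $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|=O_p(n^{-1/5})$. On an extended probability space there is a vector $(\xi_0,\dots,\xi_q)$, distributed as $N(0,\hat\Sigma)$ given $\mathcal F$, such that*

$$\max_{j\ge0}|S_j-\xi_j|+|\sqrt{n_2}(\tilde\beta-\beta)-\xi_0|+\max_{j\ge1}|T_j-\sqrt{n_2}\,b_j-\xi_j|=O_p(n^{-1/20}).$$

**Proof:** Each entry of $\hat\Sigma$ is a rational function of a bounded number of sample means. These are means of $z_jx$, $z_ju$, and products of two such terms. The only denominators are powers of the estimate of $\pi_0$. There are $O(q^2)$ such means in total, each with variance $O(1/n_1)$ by Hölder's inequality. Their largest error is $O_p(qn_1^{-1/2})=O_p(n^{-1/5})$, which proves the first claim.

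Let $\tilde\pi_j$ be the mean of $z_jx$ in the second subsample. Then

$$\sqrt{n_2}(\tilde\beta-\beta)=S_0\pi_0/\tilde\pi_0,\qquad T_j=\sqrt{n_2}\,b_j+S_j+S_0(\pi_j-\tilde\pi_j\pi_0/\tilde\pi_0).$$

Since $\max_j|\tilde\pi_j-\pi_j|=O_p(\sqrt{q/n})$, it suffices to couple the vector $(S_0,\dots,S_q)$.

Yurinskii's theorem (Pollard 2002, Chapter 10, Theorem 10) concerns a sum of independent centered vectors $X_i\in\mathbb R^k$. It provides a normal vector with the same covariance that lies within Euclidean distance $3t$ of the sum, except with probability $C_0b(1+|\log b|/k)$, where $b=kt^{-3}\sum_iE|X_i|^3$. We apply it given $\mathcal F$ with $t=n^{-1/20}$, so that $b=O(q^{5/2}n^{3/20-1/2})\to0$.

Write the normal vector as $\Sigma^{1/2}G$, with $G$ standard normal given $\mathcal F$, and set $(\xi_0,\dots,\xi_q)'=\hat\Sigma^{1/2}G$. In operator norm, $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$. Hence the two normal vectors differ by $O_p(qn^{-1/10})=O_p(n^{-1/20})$. □

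Let $V$ be the set of valid sampled instruments, and let $\bar\delta=8^{-N}\ge\max\{\delta,n^{-1/80}\}$. By the law of large numbers, $|V|\ge(1-\alpha')q$ with probability approaching one (w.p.a.1). Below, $\psi$, $S$, and $\xi$ denote the vectors with coordinates $1,\dots,q$.

**Lemma 5:** *For $P\in\mathcal P(\alpha,\kappa,L,\delta)$, w.p.a.1,*

$$|\hat\sigma^2-\sigma^2(\mathcal V)|\le5\bar\delta^2,\qquad\|\hat\gamma'\psi-g_{\mathcal V}\|\le6\bar\delta,$$

*and $\hat\gamma$ satisfies (4), given $\mathcal F$, for all $|R|\le\kappa'q$.*

**Proof:** Let $X=\psi_j1\{j\in\mathcal V\}$ with $j$ uniform on $\mathcal D$, and let $g=g_{\mathcal V}$. We verify the condition of Lemma 3. It is trivial if $\langle g,d\rangle\le\delta$. Otherwise consider $R=\{j\in\mathcal V:L|\langle\psi_j,d\rangle|\ge\langle g,d\rangle-\delta\}$. If $|R|\le\kappa\ell$, then (6) for $\mathcal V\setminus R$ exceeds $\delta$, contrary to (3). So the condition holds.

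Since $L/(\bar\delta\sqrt q)\to0$, Lemma 3 with $t=\bar\delta$ shows that, w.p.a.1,

$$\operatorname{dist}(g_{\mathcal V},K_L(V\setminus R))\le2\bar\delta\quad\text{for all }|R|\le\kappa'q. \tag{7}$$

By Lemma 4, $(1+L)^2\max|\hat\Sigma_{jk}-\Sigma_{jk}|\le\bar\delta^2$ w.p.a.1. The objective in Step 3 is then within $\bar\delta^2$ of $\|\psi_0-\gamma'\psi\|^2$. Since $V$ is feasible in the maximization,

$$\hat\sigma^2\ge\sigma^2(\mathcal V)-\bar\delta^2,\qquad\sigma_L^2(\hat A)\ge\sigma^2(\mathcal V)-2\bar\delta^2 .$$

By (7) with $R=\hat A^c$, some $\tilde g\in K_L(V\cap\hat A)$ has $\|\tilde g-g_{\mathcal V}\|\le2\bar\delta$. Hence $\|\psi_0-\tilde g\|^2\le\sigma^2(\mathcal V)+4\bar\delta^2$, and $\hat\sigma^2\le\sigma^2(\mathcal V)+5\bar\delta^2$.

Let $g^\circ$ be the projection of $\psi_0$ on the convex set $K_L(\hat A)$. Every $g$ in this set satisfies $\|g-g^\circ\|^2\le\|\psi_0-g\|^2-\sigma_L^2(\hat A)$. Thus $\|\tilde g-g^\circ\|^2\le6\bar\delta^2$ and $\|\hat\gamma'\psi-g^\circ\|^2\le2\bar\delta^2$. The triangle inequality gives $\|\hat\gamma'\psi-g_{\mathcal V}\|\le(2+\sqrt6+\sqrt2)\bar\delta\le6\bar\delta$.

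Finally, (7) provides $\gamma^R$ with $\|(\hat\gamma-\gamma^R)'\psi\|\le8\bar\delta$. The corresponding variance under $\hat\Sigma$ is at most $68\bar\delta^2\le(9\bar\delta)^2$. □

**Proof of Theorem 2:** Let $\rho_0=\sqrt{n_2}(\tilde\beta-\beta)-\xi_0$ and $\rho_j=T_j-\sqrt{n_2}\,b_j-\xi_j$. By Lemma 4, w.p.a.1 these are all at most $4^{-N}$ in absolute value, and the diagonal of $\hat\Sigma$ is bounded by a constant depending on $B$.

Apply Theorem 1 given $\mathcal F$, with $\mu_j=\sqrt{n_2}\,b_j$ and with $\rho$ set to zero on the event where its bound fails. Then $\hat\gamma'\xi\in J$ with probability at least $1-C\eta-o(1)$. Moreover,

$$\sqrt{n_2}(\hat\beta-\beta)=(\xi_0-\hat\gamma'\xi)+(\hat\gamma'\xi-m_J)+\rho_0. \tag{8}$$

Given $\mathcal F$, the first term is $N(0,\hat\sigma^2)$. On the preceding events, the other two terms are bounded by $|J|/2$ and $1/\Omega$. This proves (a).

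For (b), Lemma 5 and Theorem 1(b) give $|J|\le CL/\Omega$ with probability at least $1-C\eta-o(1)$. Since $\hat\gamma$ is $\mathcal F$-measurable, Lemmas 4 and 5 and Chebyshev's inequality give

$$\xi_0-\hat\gamma'\xi=S_0-\hat\gamma'S+O_p(Ln^{-1/20})=n_2^{-1/2}\sum_{i>n_1}(\psi_0-g_{\mathcal V})_i+O_p(\bar\delta).$$

Passing from the second subsample to the full sample adds $O_p(n^{-1/4})$. Also $|\hat\sigma-\sigma(\mathcal V)|\le\sqrt5\,\bar\delta$ w.p.a.1. All these remainders are $o_p(1/\Omega)$, so (8) proves (b). The last statement follows by substituting for $\eta$. □

### C. Proof of Theorem 3

The class increases with $L$, so we may assume $L\le\sqrt{\log(1/\delta)}$. For a small constant $c_1\le1/2$, put $r=c_1/\sqrt{\log(1/\delta)}$ and $\Delta=Lr/\sqrt n$.

*A submodel.* Let $z_0,F,\varepsilon,e_1,\dots,e_\ell$ be independent standard normal variables. For $\theta\in\{0,\Delta\}$ and $|c_j|\le1$, set

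$$x=z_0+F,\qquad y=\theta z_0+\varepsilon,\qquad z_j=F/L+c_jy+e_j .$$

Then $\beta=\theta$, $u=\varepsilon-\theta F$, and $b_j=c_j-\theta/L$. Assumption 1 holds with $B=4$. Suppose Assumption 2 also holds.

Let $x^*=x+\theta y=(1+\theta^2)x+\theta u$. Then $E(x^*u)=0$ and $E(x^*x)=2+\theta^2$. Put $\phi^*=x^*u/(2+\theta^2)$. Every valid combination $\tilde z$ has $E(\tilde zx^*)=(1+\theta^2)E(\tilde zx)$, and $u$ is independent of $(\tilde z,x^*)$. Hence every influence function $\phi$ of the form (2) satisfies

$$\|\phi\|^2=\|\phi^*\|^2+\|\phi-\phi^*\|^2 .$$

For $A\subset\mathcal V$ with $|A|\ge(1-\alpha-\kappa)\ell$, take

$$\tilde z=z_0+\frac L{|A|}\sum_{j\in A}z_j=x^*+\frac L{|A|}\sum_{j\in A}e_j .$$

Its weights satisfy $|\gamma|_1\le L$, and $\|\phi-\phi^*\|^2\le L^2/|A|\le\delta^2$ for large $n$. Thus (3) holds, and $\|\psi_0-g_{\mathcal V}-\phi^*\|\le\delta$. With bars denoting sample means,

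$$\hat\beta_{\rm or}=\theta+\frac{(1-\theta^2)\overline{xy}+\theta(\overline{y^2}-\overline{x^2})}{2+\theta^2}+O_p\Big(\frac\delta{\sqrt n}\Big)=\frac{\overline{xy}+\theta}2+o_p(\Delta). \tag{9}$$

*Two priors.* We use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999). Let $D=\lceil2\log_2\ell\rceil$ and $U=\sqrt{D/50}$. For large $n$, Bernstein's inequality gives $|H(r)-H(0)|\le(2Dr/U)\sup_{[-U,U]}|H|$ for every polynomial $H$ of degree at most $D$.

By the Hahn–Banach and Riesz theorems, the functional $H\mapsto H(r)-H(0)$ is represented by a signed measure $\nu_+-\nu_-$ on $[-U,U]$. Its two parts have a common mass $m\le Dr/U$, and $m\le\alpha/2$ if $c_1$ is small. Writing $[a]$ for a unit mass at $a$, the probability measures

$$\Pi_0=\frac{[0]+\nu_+}{1+m},\qquad \Pi_\Delta=\frac{[r]+\nu_-}{1+m}$$

have the same first $D$ moments. Under $\theta$, draw the $\sqrt n\,c_j$ independently from $\Pi_\theta$. Then $|c_j|\le1$ for large $n$. Each instrument is invalid with probability at most $\alpha/2$, so Assumption 2 holds w.p.a.1.

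*Distance between the mixtures.* The two laws of the sample of $(z_0,x,y)$ have Kullback–Leibler divergence $n\Delta^2/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Given this sample, the doubtful instruments are independent across $j$. Let $Y=(y_1,\dots,y_n)'$. The projection of $(z_{ji}-F_i/L)_{i\le n}$ on $Y/|Y|$ is sufficient for $c_j$ and is $N(c_j|Y|,1)$. We have $|Y|\le2\sqrt n$ w.p.a.1, and then these means lie in $[-2U,2U]$.

The density of $N(a,1)$ relative to $N(0,1)$ is $\sum_ka^kHe_k/k!$, where the Hermite polynomials $He_k$ are orthogonal with squared norm $k!$. Hence the two mixtures for one instrument have total variation distance at most

$$\Big(\sum_{k>D}\frac{(2U)^{2k}}{k!}\Big)^{1/2}\le\Big(\sum_{k>D}4^{-k}\Big)^{1/2}\le\ell^{-2}.$$

The full mixtures are therefore within $1/4+o(1)$, and the two error probabilities of any test sum to at least $3/4-o(1)$.

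Consider the test that chooses $\theta=\Delta$ when $\check\beta-\overline{xy}/2>\Delta/4$. By (9), it is correct whenever $|\check\beta-\hat\beta_{\rm or}|\le\Delta/5$, apart from an event of probability $o(1)$. So this inequality fails with probability at least $3/8-o(1)$ at some $P$ in the class. Take $c=c_1/5$. □

### D. Proof of Theorem 4

(a) Choose $\kappa>\alpha$ with $\alpha+\kappa<\kappa^*$. By (5) and the definition of $\kappa^*$, there are a fixed $L\ge1$ and a positive sequence $\delta\to0$ such that $\sigma_L^2(\mathcal D\setminus R)\le\sigma^2(\mathcal D)+\delta^2$ whenever $|R|\le(\alpha+\kappa)\ell$.

A contamination has $\mathcal V=\{j:c_j=0\}$ and leaves these instruments unchanged. Since $\sigma^2(\mathcal V)\ge\sigma^2(\mathcal D)$, every $\alpha$-contamination belongs to $\mathcal P(\alpha,\kappa,L,\delta)$. Theorem 2 applies.

(b) Choose $\kappa\in(\kappa^*,2\alpha)$. Along a subsequence, deleting some set of at most $\kappa\ell$ instruments raises $\sigma^2$ by an amount bounded away from zero. Delete this set in two nearly equal halves. One of the two steps accounts for at least half of the increase. Hence there are disjoint sets $R_1,R_2$, each of size at most $\alpha\ell$ and with $R_1$ possibly empty, such that

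$$\sigma^2(\mathcal D\setminus R_1)/\sigma^2(A)\le1-c,\qquad A=\mathcal D\setminus(R_1\cup R_2), \tag{10}$$

for a fixed $c>0$. Here we used that $\sigma^2(A)\le\|\psi_0\|^2$ is bounded.

Fix $t>0$. Put $\Delta=t/\sqrt n$, $a=E(uv)/\sigma_u^2$, and $\tilde f=f_A/(1-a\Delta)$. Let $P_0$ be the design. Let $P_1$ have the same instruments, but with

$$y-\beta x=u+\Delta\tilde f,\qquad x=f+v+a\Delta\tilde f .$$

Given $(f,z)$, this shifts $u$ by $\Delta\tilde f$ and leaves the independent variable $v-au$ unchanged. So the Kullback–Leibler divergence of $P_1^n$ from $P_0^n$ is at most $n\Delta^2E\tilde f^2/(2\sigma_u^2)=O(1)$. Under $P_1$, the residual at $\beta+\Delta$ is

$$u^\dagger=u-\Delta v+\Delta(f_A-f).$$

It is orthogonal to $z_0$ and to the instruments in $A$. The structural coefficient under $P_1$ is therefore $\beta+\Delta$.

Now apply the same transformation to the data under both laws. For $j\in R_1$, replace $z_j$ by $z_j+c_j(y-\beta x)$, where

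$$c_j=-\frac{E_{P_1}(z_ju^\dagger)}{E_{P_1}\{(y-\beta x)u^\dagger\}}=O(\Delta).$$

Call the resulting laws $P$ and $P^\dagger$. For large $n$, $P$ is an $\alpha$-contamination whose valid set $\mathcal V$ contains $\mathcal D\setminus R_1$. Under $P^\dagger$, only instruments in $R_2$ can be invalid. The bound on $\|f_A\|_8$ gives Assumption 1, so $P^\dagger\in\mathcal P(\alpha)$. The divergence remains bounded, which makes $(P^\dagger)^n$ contiguous to $P^n$.

The oracle estimator for $P$ is the statistic

$$\hat\beta_P=\beta+\frac{\sum_if_{\mathcal V,i}(y_i-\beta x_i)}{nEf_{\mathcal V}^2}.$$

The endpoints of $I_n$ are $\hat\beta_P\pm c_p\sigma(\mathcal V)/\sqrt n+o_p(n^{-1/2})$ under $P$. By contiguity, the same holds under $P^\dagger$. Since $E(f_{\mathcal V}f_A)=Ef_A^2$, the law of large numbers gives, under $P^\dagger$,

$$\sqrt n(\hat\beta_P-\beta-\Delta)=\frac{\sum_if_{\mathcal V,i}u_i}{\sqrt n\,Ef_{\mathcal V}^2}-t\Big(1-\frac{\sigma^2(\mathcal V)}{\sigma^2(A)}\Big)+o_p(1).$$

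The first term has mean zero and bounded variance. By (10), the drift is at most $-ct$. For large $t$, Chebyshev's inequality bounds the coverage under $P^\dagger$ by $C/t^2+o(1)$, with $C$ independent of $t$. Let $t\to\infty$. □

### E. Proof of Proposition 1

Let $g=E_a[\vartheta(a)a]'F$, and fix $\kappa<\kappa_1<\kappa_2<1$. For $\|d\|\le1$, the variable $Y=\langle a'F,d\rangle$ is linear in $a$, and $\langle g,d\rangle\le B(E_aY^2)^{1/2}$.

Linear functions of a log-concave vector satisfy $\Pr\{|Y|<t(EY^2)^{1/2}\}\le Ct$ with a universal $C$ (Carbery and Wright 2001). Hence there is a fixed $L_0$ with $\Pr(L_0|Y|\ge\langle g,d\rangle)\ge\kappa_2$ for all $d$. Apply Lemma 3 with $X_j=a_j'F$, $q=\ell$, $\delta=0$, and $t=\ell^{-1/4}$. W.p.a.1, the distance (6) with bound $L_0$ is at most $\ell^{-1/4}$ for all $|A|\ge(1-\kappa_1)\ell$.

Uniformly in $\|d\|\le1$, we have $\sum_j\langle e_j,d\rangle^2=o(\ell)$. So $|\langle e_j,d\rangle|=o(1)$ outside a set of at most $(\kappa_1-\kappa)\ell$ indices. Discard these indices on the right side of (6). It follows that (6) with $X_j=z_j$ is $o(1)$, uniformly over $|A|\ge(1-\kappa)\ell$.

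Each such $A$ therefore supplies an instrument $\tilde z=c_0z_0+\sum_{j\in A}t_jz_j$ with $\sum_j|t_j|\le L_0$ and $\|\tilde z-f\|=o(1)$. Since $Ef^2\ge\pi_0^2/Ez_0^2$ is bounded away from zero, the weights in (2) have bounded $L_1$ norm. The resulting variance is $\sigma_u^2/Ef^2+o(1)\le\sigma^2(\mathcal D)+o(1)$. □
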